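# Rates of convergence for a density at a point when only one combination of its derivatives is bounded

Claude

*Autonomous unpublished manuscript*

A density $f$ on $\mathbb R^m$, $m\ge3$, is to be estimated at $0$ from $n$ observations. If all partial derivatives of order $k\ge2$ are bounded, the best rate is $n^{-k/(2k+m)}$. We ask what happens when only one linear combination $P(\partial)f$ of them is bounded, and answer for almost every real form $P$ of degree $k$ having a nontrivial real zero. If $k\le m$, no estimator is uniformly consistent. If $m<k<m^2/2$, the best rate is $n^{-(2k-m)/(4k-2)}$. If $k=m^2/2$, a power of $\log n$ is lost, which we determine. The classical rate survives exactly when $k>m^2/2$. For densities supported in a fixed large ball the same results hold, with the threshold $m$ replaced by $m/2$.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent random vectors with a continuous density $f$ on $\mathbb R^m$, and let $\gamma_n=\gamma_n(X_1,\dots,X_n)$ estimate $f(0)$. In his Case II, Farrell [5] assumed that every partial derivative of order $k$ is bounded by $\alpha$, and gave $n^{-k/(2k+m)}$ as a lower bound for the rate of convergence. Stone [13] showed that this is the exact rate in every dimension.

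For $m=1$ the assumption is a single inequality. In general it consists of $\binom{k+m-1}{k}$ inequalities, and we ask whether a single one can still do the work. The perturbations in formula (2.18) of [5] show the difficulty. They are sums of functions of one coordinate each, and every mixed derivative annihilates such a sum, however rough its terms. Likewise, if $P(\xi)=0$ for a real $\xi\ne0$, then $P(\partial)$ annihilates every function of $\xi\cdot x$. A bound on $P(\partial)f$ near $0$ therefore gives no smoothness near $0$. Any smoothness must come from the bound on the whole space, together with the integrability of $f$.

The closest statistical work we know is that of Doumèche [4]. He treats regression with integrated square loss, under a mean square bound on an elliptic operator or on a hyperbolic operator of order at most two. A Sobolev bound on the unknown function is assumed as well. Goldenshluger and Nemirovski [6] treat differential inequalities in one variable. In analysis, Mandel [8] proves interpolation inequalities for symbols vanishing on a curved compact hypersurface. None of these gives the rates below.

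Let $P$ be a real form of degree $k\ge2$ in $m$ variables, with Hessian matrix $P''$, and put $Z=\{\xi:|\xi|=1,\ P(\xi)=0\}$. We use the conditions

(1.1a) $\nabla P\neq0$ on $Z$;

(1.1b) $\det P''\ne0$ at some point of $Z$;

(1.1c) $|\det P''|^{-\nu}$ is integrable over $Z$ for every $\nu<1$.

For $m\ge 3$, Lebesgue almost every form with $Z\neq\emptyset$ satisfies all three (Lemma 2.6). In particular, almost every form of odd degree does.

For $\alpha>0$, let $C_{P\alpha}$ be the set of continuous densities whose distributional derivative $P(\partial)f$ is a function bounded in absolute value by $\alpha$. Let $C^b_{P\alpha}$ consist of those members that vanish for $|x|>b$.

A rate $r_n$ is *attained* on a class $C$ if some estimators satisfy $\sup_{f\in C}E_f(\gamma_n-f(0))^2=O(r_n^2)$. It *cannot be improved* if, for all estimators and all sequences $a_n$,
$$\inf_{f\in C}P_f(|\gamma_n-f(0)|\le a_n)\to1\quad\text{implies}\quad a_n/r_n\to\infty .$$
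It is the *best rate* if both hold. We call $f(0)$ *not estimable* on $C$ if there is a $c>0$ such that $\inf_{f\in C}P_f(|\gamma_n-f(0)|\le c)\le\frac12$ for every $n$ and every $\gamma_n$. Put
$$r_n=\begin{cases}n^{-(2k-m)/(4k-2)},&2k<m^2,\\ n^{-k/(2k+m)}(\log n)^{(k+m)/(2k+m)},&2k=m^2,\\ n^{-k/(2k+m)},&2k>m^2.\end{cases}\tag{1.2}$$

**Theorem 1.1.** *Let $m\ge3$ and assume (1.1a) and (1.1b). If $k\le m$, then $f(0)$ is not estimable on $C_{P\alpha}$. If $k>m$, the rate $n^{-1/4}$ is attained, and the rate (1.2) cannot be improved. If in addition either $2k\ge m^2$ or (1.1c) holds, then (1.2) is the best rate.*

**Theorem 1.2.** *Let $m\ge3$, assume (1.1a) and (1.1b), and let $b\ge b_0(P,\alpha)$. If $k\le m/2$, then $f(0)$ is not estimable on $C^b_{P\alpha}$. If $k>m/2$, the best rate is (1.2).*

**Theorem 1.3.** *Let $k>m\ge2$, assume (1.1a), and suppose that $Z$ lies in a finite union of hyperplanes through $0$. Then the best rate on $C_{P\alpha}$ is $n^{-k/(2k+m)}$.*

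Thus the loss in the range $m<k\le m^2/2$ is caused by curvature. In four variables, almost every quintic gives $n^{-1/3}$, whereas $\xi_1|\xi|^4$ gives the classical $n^{-5/14}$. Yet in both cases the zeros are simple and the set $\{|P|\le1\}$ has finite volume. For the wave operator and bounded support, Theorem 1.2 gives the rate $n^{-1/6}$ in three variables, and no uniform consistency in four or more.

We do not treat forms that violate (1.1a). Nor do we know whether (1.1c) can be dropped from Theorem 1.1.

The theorems reduce to the calculation of a modulus of continuity. For a class $C$ put
$$\Delta^2(f_1,f_2)=\int\frac{(f_1-f_2)^2}{f_1+f_2},\qquad \Omega(\epsilon)=\sup\{|f_1(0)-f_2(0)|:f_1,f_2\in C,\ \Delta(f_1,f_2)\le\epsilon\}.$$
The following lemma is in substance due to Donoho and Liu [3]. The selection rule in its proof is Birgé's [2].

**Lemma 1.4.** *(i) If $C$ is convex, $f(0)$ is bounded on $C$, and $\Omega>0$, then the rate $\Omega(n^{-1/2})$ is attained.*

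*(ii) If $\epsilon\le1$ and $2a<\Omega(\epsilon)$, then every estimator satisfies*
$$\inf_{f\in C}P_f(|\gamma_n-f(0)|\le a)\le\tfrac12+\tfrac12\big(1-(1-\epsilon^2/2)^{2n}\big)^{1/2}.$$

**Proof.** The affinity $\varrho=\int(f_1f_2)^{1/2}$ lies between $1-\Delta^2/2$ and $1-\Delta^2/4$. The laws of the two samples are within total variation distance $(1-\varrho^{2n})^{1/2}$. If $|f_1(0)-f_2(0)|>2a$, the two coverage events are disjoint. This proves (ii).

For (i) we use a theorem of Le Cam [7, Section 16.4]. If all affinities between two convex sets of densities are at most $\varrho$, some test between the sets, based on $n$ observations, has all error probabilities at most $2\varrho^n$.

Let $\delta=2\Omega(n^{-1/2})$, and consider the finitely many nonempty sets $C_i=\{f\in C:i\delta\le f(0)<(i+1)\delta\}$. Suppose $f\in C_i$, $f'\in C_j$ and $|i-j|=l+1\ge2$. Convexity of $\Delta^2$ gives
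$$n^{-1}<\Delta^2\big(f,\ f+(f'-f)/l\big)\le\Delta^2(f,f')/l .$$
Hence $C_i$ and $C_j$ can be tested with errors at most $2e^{-l/4}$. Let $T_i$ be the largest $|i-j|$ for which the test prefers $j$ to $i$, with $T_i=1$ if there is no such $j$. Let $\hat\imath$ minimize $T_i$, and put $\gamma_n=\hat\imath\delta$. If $f\in C_i$, then $|\hat\imath-i|\le\max(T_i,T_{\hat\imath})=T_i$, and $P_f(T_i=l+1)\le4e^{-l/4}$ for $l\ge1$. ∎

The two exponents in (1.2) have a simple origin. A permissible bump of width $1/R$ has height $R^{-k}$ and squared $L^2$ norm of order $R^{-2k-m}$. A permissible wave of frequency $R$, focusing at $0$ from unit distance, has height $R^{m/2-k}$ and squared norm of order $R^{1-2k}$. In each case one sets the squared norm equal to $1/n$.

In Section 2a we split a function into waves, using the factorization of Agmon and Hörmander [1] and the angular decomposition of Seeger, Sogge and Stein [11]. Section 2b constructs perturbations from focusing waves, which are the familiar extremals for the $L^p$ estimates of Miyachi [9] and Peral [10]. Section 2c contains the main step. Under (1.1c), and for $k>m$, waves arriving from far away do no further harm, because most of their rays cross regions where the density is small and a perturbation is easily detected. The theorems are proved in Section 3.

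**2a. Decomposition into waves.** Assume (1.1a), and write $d=m-2$ and $D=-i\partial$. Constants implied by $\lesssim$ may depend on $P$, $\alpha$, $b$ and on fixed exponents. A continuous $g$ is called *admissible* if $\|g\|_1+\|P(\partial)g\|_\infty\lesssim1$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put
$$g_1=\chi(D)g,\qquad g_R=\big(\chi(D/R)-\chi(2D/R)\big)g,\quad R=2,4,8,\dots$$
Write $\chi(\xi)-\chi(2\xi)$ as a finite sum of smooth functions $\beta$ with small supports. Then $g_R$ is a sum of *pieces* $u=\beta(D/R)g$. If $P\ne0$ on the support of $\beta$, we call the piece *elliptic*. Division by $P$ then gives
$$\|u\|_\infty\lesssim R^{-k}.\tag{2.1}$$

Otherwise we call $u$ a *wave piece*, and $\beta$ is supported near a zero $\xi^0\neq0$ of $P$. Choose orthonormal coordinates $x=(t,y)=(t,y_1,y')$, with dual coordinates $\xi=(\tau,\eta)=(\tau,\eta_1,\eta')$, so that $\nabla P(\xi^0)$ lies on the $\tau$ axis and $\xi^0$ on the positive $\eta_1$ axis. Put $\omega=\eta'/\eta_1\in\mathbb R^d$. In a conic neighborhood of $\xi^0$,
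$$P(\xi)=q(\xi)(\tau-\lambda(\eta)),\qquad\lambda(\eta)=\eta_1\ell(\omega).$$
Here $q\ne0$ is homogeneous of degree $k-1$, and $\ell$ is real analytic near a closed ball $O$ centered at $0$. Fix $\kappa\in C_c^\infty$, $\kappa\ge0$, supported where $\eta_1>0$ and $\omega\in\frac12O$, with $\kappa(\eta)=1$ on the support of $\beta$. For a smooth real function $\phi$ on $O$ define
$$U_\phi(t,y)=(2\pi)^{1-m}\int e^{i(y\cdot\eta+t\lambda(\eta))}\kappa(\eta/R)\,\phi(\omega)\,d\eta .$$
We write $u[t]$ for the function $u(t,\cdot)$, and $\langle\ ,\ \rangle$ for the inner product of $L^2(\mathbb R^{m-1})$. Plancherel's theorem gives
$$\|U_\phi[t]\|_2^2\lesssim R^{m-1}\int_O\phi^2,\qquad u(0)=\langle u[0],U_1[0]\rangle.\tag{2.2}$$

Given $L\ge1/R$, put $\sigma=(RL)^{-1/2}$. Call $\phi$ *$\sigma$-smooth* if its derivatives of each order $j\ge0$ are $O(\sigma^{-j})$. Let $\theta$ run over a maximal $\sigma$-separated subset of $O$. Let $\{\psi_\theta\}$ be a nonnegative $\sigma$-smooth partition of unity on $O$, with $\psi_\theta$ supported in $|\omega-\theta|\le2\sigma$.

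**Lemma 2.1** (cf. [11]). *If $\phi$ is $\sigma$-smooth and $|t|\le2L$, then for every $N$*
$$|U_{\phi\psi_\theta}(t,y)|\lesssim R^{m-1}\sigma^d\Big(1+R|y_1+\theta\cdot y'+t\ell(\theta)|+R\sigma|y'+t\nabla\ell(\theta)|\Big)^{-N}.\tag{2.3}$$
*Hence $\|U_{\phi\psi_\theta}[t]\|_1\lesssim1$ and $\|U_1[t]\|_1\lesssim(RL)^{d/2}$.*

**Proof.** Substitute $\eta_1=Rs$ and $\eta'=R(s\theta+\sigma z)$. The phase becomes
$$sR\big(y_1+\theta\cdot y'+t\ell(\theta)\big)+z\cdot R\sigma\big(y'+t\nabla\ell(\theta)\big)$$
plus a Taylor remainder. The remainder has bounded derivatives in $(s,z)$, since $R|t|\sigma^2\le2$. The amplitude has bounded support and bounded derivatives. Integration by parts gives (2.3). Finally, there are $O(\sigma^{-d})$ points $\theta$. ∎

**Lemma 2.2.** *Let $u$ be a wave piece of an admissible $g$, and let $s\ge0$. Then*
$$\sup_t\|u[t]\|_2^2\lesssim R^{1-k}\|g\|_1,\tag{2.4}$$
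$$|\langle u[0],U_\phi[0]\rangle|\lesssim|\langle u[s],U_\phi[s]\rangle|+R^{1-k}\int_0^s\|U_\phi[t]\|_1\,dt,\tag{2.5}$$
$$|u(0)|\lesssim\|u\|_2^{2p/(2p+1)}R^{(mp-k)/(2p+1)},\qquad p=m/2.\tag{2.6}$$
*If $\lambda$ is linear, (2.6) also holds with $p=1$.*

**Proof.** Put $v=(D_t-\lambda(D_y))u=R^{1-k}(\beta/q)(D/R)P(D)g$. Then $\|v\|_\infty\lesssim R^{1-k}$. The function $\|u[t]\|_2^2$ is integrable in $t$. Because $\lambda$ is real, its derivative is at most $2\int|uv|\,dy$ in absolute value. This gives (2.4). The derivative of $\langle u[t],U_\phi[t]\rangle$ is $i\langle v[t],U_\phi[t]\rangle$, which gives (2.5).

Let $T=RL\ge1$, and choose $s\in[L,2L]$ with $\|u[s]\|_2^2\le\|u\|_2^2/L$. By (2.2), (2.5) and Lemma 2.1,
$$|u(0)|\lesssim R^{m/2}T^{-1/2}\|u\|_2+R^{-k}T^{p}.$$
If $\lambda$ is linear, $U_1[t]$ is a translate of $U_1[0]$, so we may take $p=1$. For $0<T<1$ the same bound follows from Bernstein's inequality $|u(0)|\lesssim R^{m/2}\|u\|_2$. Minimizing over $T$ gives (2.6). ∎

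**Lemma 2.3.** *If $g$ is admissible, then*
$$\|g_R\|_\infty\lesssim R^{(m-k)/2}\|g\|_1^{1/2}.\tag{2.7}$$
*If also $g=0$ for $|x|>b$, then every piece satisfies*
$$\|u\|_\infty\lesssim R^{m/2-k}.\tag{2.8}$$
*Thus $g=\sum g_R$ uniformly, and $\|g\|_\infty\lesssim1$, if $k>m$. The same is true for $k>m/2$ when $g=0$ for $|x|>b$.*

**Proof.** The bound for $g_1$ is immediate. For a wave piece, (2.7) follows from (2.4) and Bernstein's inequality in $m-1$ variables. For an elliptic piece, take the geometric mean of (2.1) and $\|u\|_\infty\lesssim R^m\|g\|_1$.

For (2.8) only wave pieces need attention. Given $(t,y)$, choose $s\in[0,2b+2]$ with $|t+s|\ge b+1$. Since the kernel of $\beta(D/R)$ decays rapidly, $\|u[t+s]\|_2\lesssim R^{-N}$ for every $N$. Translate $(t,y)$ to the origin and apply (2.5) and Lemma 2.1 with $L=b+1$. ∎

**2b. Constructions for the lower bounds.** From now on in Section 2 let $m\ge3$. At $\xi=(\ell(\omega),1,\omega)$ we have
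$$|\det P''|=(k-1)^2|P_\tau|^m|\det\ell''|.\tag{2.9}$$
To see this, evaluate $P''$ in the unimodular basis consisting of $\xi$, the vectors $w_i=\partial\xi/\partial\omega_i$, and the unit vector of the $\tau$ axis. Euler's identity gives $P''\xi=(k-1)\nabla P$, which is orthogonal to $\xi$ and to each $w_i$. Differentiating $P(\xi)=0$ twice gives $w_i\cdot P''w_j=-P_\tau\ell_{ij}$, and (2.9) follows.

Assume (1.1b), and center the coordinates at a point where $\det P''\neq0$. Shrink $O$ so that $\nabla\ell$ is a diffeomorphism near it. Let $U$ be $U_1/U_1(0)$, formed with $R=1$. Then $P(\partial)U=0$ and $|U|\le U(0)=1$.

Let $\Gamma$ be the open cone on which $t\ne0$ and the equation $y'+t\nabla\ell(\omega)=0$ has a solution $\omega=\omega(x)$ interior to $O$. On $\Gamma$ put $\Phi(x)=y_1+\omega\cdot y'+t\ell(\omega)$. This function is homogeneous of degree one, and $\nabla\Phi=(\ell(\omega),1,\omega)$. Hence
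$$P(\nabla\Phi)=0,\qquad\partial\Phi/\partial y_1=1.\tag{2.10}$$
Let $\Gamma_0\subset\Gamma$ be defined by $\omega(x)\in\frac34O$ and $|y_1|\le K|t|$, where $K$ is large. For $|x|\ge1$ and every $N$,
$$|U(x)|\lesssim|x|^{-d/2}(1+\Phi(x)^2)^{-1}\ \text{ on }\Gamma_0,\qquad|U(x)|\lesssim|x|^{-N}\ \text{ off }\Gamma_0.\tag{2.11}$$
Indeed, off $\Gamma_0$ the $\eta$-gradient of the phase is at least a constant times $|x|$. On $\Gamma_0$, integrate first in $\omega$. The method of stationary phase [12, Section 1.1] gives $e^{i\eta_1\Phi(x)}B(\eta_1,x)$, where $B$ and its $\eta_1$-derivatives are $O(|x|^{-d/2})$. Now integrate twice by parts in $\eta_1$. The derivatives of $U$ are integrals of the same kind, and also satisfy (2.11).

For $RL\ge1$ define
$$e_{RL}(x)=A\,\chi(x/L)\operatorname{Re}U(Rx),\qquad A=R^{m/2-k}L^{m/2}.\tag{2.12}$$

**Lemma 2.4.** *The function $e=e_{RL}$ has the following properties.*

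(2.13a) *$e(0)=\sup|e|=A$, and $e(x)=0$ for $|x|\ge2L$.*

(2.13b) *$|P(\partial)e|\lesssim1$, and $P(\partial)e=0$ unless $L\le|x|\le2L$.*

(2.13c) *$\int_{|x|\le r}e^2\lesssim A^2R^{1-m}r$ for all $r>0$.*

**Proof.** Part (a) is clear. Since $P(\partial)U=0$, the terms of $P(\partial)e$ that remain have $j\ge1$ derivatives on the cutoff. By (2.11) each is bounded by a constant times $AL^{-j}R^{k-j}(RL)^{-d/2}\le1$. For (c), integrate the first bound of (2.2) over $|t|\le r$. ∎

When $L$ is large, a fixed density need not absorb the negative part of $e_{RL}$. The next lemma supplies the missing mass.

**Lemma 2.5.** *Let $m/2<k\le m$ and $0<A\le1$, and determine $L$ from $R$ by (2.12). For all sufficiently large $R$ there is a smooth $H\ge0$ such that $H\ge|e_{RL}|$ for $|x|\ge1$, and*
$$\|H\|_1+\|e_{RL}\|_1\lesssim A^2,\qquad|P(\partial)H(x)|\lesssim(|x|/L)^{1/2}\,1_{\{|x|\le4L\}}+R^{-1}.$$
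*The constants do not depend on $A$.*

**Proof.** Put $\nu=m/(2k-m)\ge1$, so that $L^\nu=A^{2\nu/m}R\le R$. Let $r$ run over those of $L,L/2,L/4,\dots$ that are at least $1$. Put $w_r=R^{-1}(L/r)^\nu$, so that $R^{-1}\le w_r\le1$. Take a smooth $\chi_0\ge0$, compactly supported in $\Gamma\cap\{\frac14<|x|<4\}$ and equal to $1$ on $\Gamma_0\cap\{\frac12\le|x|\le2\}$. Define
$$H_r(x)=\frac{A(Rr)^{-d/2}\chi_0(x/r)}{1+\Phi(x)^2/w_r^2},\qquad H=K'\Big(\sum_rH_r+R^{-1}(1+|x|^2)^{-m}\Big).$$
By (2.11), $H\ge|e_{RL}|$ for $|x|\ge1$ if the constant $K'$ is large.

The term of order $w_r^{-k}$ in $P(\partial)H_r$ contains the factor $P(\nabla\Phi)=0$. Therefore
$$|P(\partial)H_r|\lesssim A(Rr)^{-d/2}r^{-1}w_r^{1-k}=(r/L)^{\nu d/2}\le(r/L)^{1/2}.$$
This gives the bound on $P(\partial)H$. Integrating first in $y_1$, we find
$$\int H_r\lesssim A(Rr)^{-d/2}r^{m-1}w_r=A^2R^{k-m}(r/L)^{m/2-\nu}.$$
If $k=m$, then $\nu=1<m/2$, and the sum over $r$ is $O(A^2)$. If $k<m$, the right side is at most $R^{k-m}$ at $r=L$, and at most $R^{1-m/2}$ at $r=1$. It is monotone in $r$, so the sum is $O(R^{-1/2}\log R)$. Finally, $\int_{|x|\le1}|e_{RL}|\to0$ as $R\to\infty$, by (2.13c). ∎

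**2c. Waves from a distance.** We first examine condition (1.1c).

**Lemma 2.6.** *Almost every form with $Z\ne\emptyset$ satisfies (1.1a)–(1.1c). Under these conditions, for each $0<\mu<\frac12$ and all Borel sets $B\subset\mathbb R^d$,*
$$|\{\omega\in O:\nabla\ell(\omega)\in B\}|\lesssim|B|^\mu.\tag{2.14}$$

**Proof.** Condition (1.1a) holds off the zero set of the discriminant. Near a form satisfying it, finitely many fixed coordinate systems cover the zeros of all forms $P$ by graphs of functions $\ell_P$. By (2.9), condition (1.1c) says that $\int_O|\det\ell_P''|^{-\nu}<\infty$ in each system.

Fix $\omega$, and add $\eta_1^{k-2}Q(\eta'-\eta_1\omega)$ to $P$, where $Q$ is a quadratic form. This leaves $\ell_P(\omega)$ and the corresponding value of $\nabla P$ unchanged, and it adds $-Q''/P_\tau$ to $\ell_P''(\omega)$. For $\nu<1$ the function $|\det M|^{-\nu}$ is locally integrable on symmetric matrices, as one sees by passing to eigenvalues. Hence the integral of $|\det\ell_P''(\omega)|^{-\nu}$ over a small neighborhood of forms $P$ is bounded uniformly in $\omega$. Fubini's theorem, applied along a sequence $\nu\uparrow1$, gives (1.1c) almost everywhere. When $Z\neq\emptyset$, (1.1c) implies (1.1b).

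If $\nabla\ell(\omega)=z$ and $\det\ell''(\omega)\ne0$, then $(\ell(\omega),\omega)$ is a nondegenerate solution of the polynomial system $P=0$, $\nabla_{\eta'}P+zP_\tau=0$, with $\eta_1=1$. By Bézout's theorem there are at most $k^{m-1}$ such solutions. Split the set in (2.14) according to whether $|\det\ell''|<s$. Markov's inequality and the area formula bound its measure by a constant times $s^\nu+|B|/s$. Take $\nu=\mu/(1-\mu)$ and minimize over $s$. ∎

Next we show that an admissible function is seldom large far from the origin.

**Lemma 2.7.** *Let $k>m$, let $F$ be real and admissible, let $L,\rho\ge1$, and fix a constant $K$. Partition $\mathbb R^{m-1}$ into cubes of side $1/\rho$. Call a cube $Q$ heavy at time $t$ if it meets $\{|y|\le KL\}$ and $\sup_QF[t]>L\rho^{1-k}$. Then the number $\mathcal N(t)$ of heavy cubes satisfies*
$$\int_L^{2L}\mathcal N(t)\,dt\lesssim\rho^{m+k-2}/L .$$

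**Proof.** Put $\pi_R(x)=R^m(1+R|x|)^{-m-1}$. Suppose $w$ has spectrum in $|\xi|\le2R$, where $R\ge\rho$, and let $j=1$ or $2$. Then $|w|^j\lesssim|w|^j*\pi_R$, and the right side changes by a bounded factor over distances of order $1/R$. Hence
$$\sup_Q|w[t]|^j\lesssim R^{m-1}\int_Q(|w|^j*\pi_R)(t,y)\,dy.\tag{2.15}$$
Sums over $Q$ will be restricted to cubes meeting $\{|y|\le KL\}$. Write $F=F^-+F^+$, where $F^+=\sum_{R>\rho}F_R$. Since $\|F^-\|_1\lesssim1$, (2.15) gives
$$\int_L^{2L}\sum_Q\sup_Q|F^-[t]|\,dt\lesssim\rho^{m-1}.$$

The integral of $|F_R|^2$ over any ball of radius $O(L)$ is $O(LR^{1-k})$. For wave pieces this follows from (2.4), and for elliptic pieces from $\|u\|_2^2\le\|u\|_1\|u\|_\infty\lesssim R^{-k}$. The bound is uniform in the center of the ball, so it also holds for $|F_R|^2*\pi_R$. By (2.15) and Minkowski's inequality,
$$\int_L^{2L}\sum_Q\sup_Q|F^+[t]|^2\,dt\lesssim\Big(\sum_{R>\rho}(LR^{m-k})^{1/2}\Big)^2\lesssim L\rho^{m-k}.$$
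On a heavy cube, one of $|F^-|$ and $|F^+|$ somewhere exceeds $\frac12L\rho^{1-k}$. Apply Markov's inequality to each. ∎

**Lemma 2.8.** *Assume (1.1a), (1.1c) and $k>m$. Let $f_1,f_2\in C_{P\alpha}$ satisfy $\Delta(f_1,f_2)\le\epsilon\le1$, and put $R_0=\epsilon^{-2/(2k-1)}$. If $u$ is a wave piece of $g=f_1-f_2$ at frequency $R=XR_0$, $X\ge1$, then*
$$|u(0)|\lesssim R_0^{m/2-k}X^{-1/(16m)}.$$

**Proof.** Put $A=R_0^{m/2-k}$. The Cauchy–Schwarz inequality gives $\|g\|_1\lesssim\epsilon$. Since $f_1+f_2$ is bounded, also $\|g\|_2\lesssim\epsilon$. For bounded $X$ the claim follows from (2.6), so we may assume $X$ large. Put
$$F=(f_1+f_2)*\pi_R,\qquad h=\frac{g^2}{f_1+f_2}*\pi_R .$$
Then $F$ is admissible, hence bounded, and $\int h\lesssim\epsilon^2$. Since $|u|\lesssim|g|*\pi_R$, we have
$$|u|^2\lesssim hF.\tag{2.16}$$
Choose
$$\rho=X^{1-1/(2m)},\qquad\mu=\frac12-\frac1{4km},\qquad\delta=\frac1{4m(2k+4)},\qquad M=R^{1-\delta}\rho^{-2}.$$

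*The stopping rule.* Let $L$ run over those of $1,2,4,\dots$ that do not exceed $\min(X^k,M)$. By Lemma 2.7 and Markov's inequality, for each $L$ there is an $s=s_L\in[L,2L]$ with
$$\int h(s,y)\,dy\lesssim\epsilon^2/L,\qquad\mathcal N(s)\lesssim\rho^{m+k-2}/L^2.\tag{2.17}$$
Use the partition $\{\psi_\theta\}$ of scale $\sigma=\sigma_L=(RL)^{-1/2}$. Since $L\le M$,
$$L\sigma\le1/\rho,\qquad R\sigma/\rho\ge R^{\delta/2}.\tag{2.18}$$
Call $\theta$ *bad* if $|y'+s\nabla\ell(\theta)|\le1/\rho$ for some $y$ in a cube that is heavy at time $s$. Otherwise call it *good*. Let $\zeta_L$ be the sum of the $\psi_\theta$ with $\theta$ bad.

If $\omega$ is within $10\sigma$ of a bad point, then by (2.18) the vector $\nabla\ell(\omega)$ lies in a union of $\mathcal N(s)$ balls of radius $O(1/(\rho L))$. This union has measure $O(\rho^kL^{-m})$. By (2.14),
$$|\{\omega\in O:\operatorname{dist}(\omega,\operatorname{supp}\zeta_L)\le8\sigma\}|\lesssim(\rho^kL^{-m})^\mu.\tag{2.19}$$
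Define
$$\Pi_L=\prod_{L'<L}\zeta_{L'},\qquad\phi_L=(1-\zeta_L)\Pi_L=\sum_{\theta\text{ good}}\Pi_L\psi_\theta,\qquad\phi_*=\prod_L\zeta_L,$$
with empty products equal to $1$. Then $\sum_L\phi_L+\phi_*=1$, so
$$u(0)=\sum_L\langle u[0],U_{\phi_L}[0]\rangle+\langle u[0],U_{\phi_*}[0]\rangle.\tag{2.20}$$
Leibniz's rule shows that $\Pi_L$ is $\sigma_L$-smooth, uniformly in $L$, because $0\le\zeta_{L'}\le1$ and $\sum_{L'<L}\sigma_{L'}^{-1}\lesssim\sigma_L^{-1}$.

*The directions stopped at $L$.* Apply (2.5) with $\phi=\phi_L$ and $s=s_L$. By (2.19) at $L/2$, the number of $\theta$ with $\Pi_L\psi_\theta\not\equiv0$ is $O(\sigma^{-d}(\rho^kL^{-m})^\mu)$. For $L=1$ this count is trivial. By Lemma 2.1, the last term in (2.5) is therefore at most a constant times
$$R^{m/2-k}L^{m/2}(\rho^kL^{-m})^\mu\le AX^{(m-k)/2}L^{1/(4k)}\le AX^{-1/4}.$$

For the other term, let $S$ be the union of the heavy cubes and $\{|y|>KL\}$, where $K$ is a large constant. If $\theta$ is good and $y\in S$, the expression in parentheses in (2.3) is at least $R^{\delta/2}$. On the heavy cubes this follows from (2.18). For $|y|>KL$ the expression is at least $(RL)^{1/2}$. There are $O(R^d)$ points $\theta$, so $\int_S|U_{\phi_L}[s]|^2\lesssim R^{-N}$ for every $N$. Off $S$ we have $F[s]\le L\rho^{1-k}$. Thus, by (2.2),
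$$\int F[s]\,|U_{\phi_L}[s]|^2\,dy\lesssim L\rho^{1-k}R^{m-1}.$$
Now (2.16), (2.17) and the Cauchy–Schwarz inequality give
$$|\langle u[s],U_{\phi_L}[s]\rangle|^2\lesssim\epsilon^2\rho^{1-k}R^{m-1}=A^2X^{m-1}\rho^{1-k}\le A^2X^{-1/2},$$
where we used $k-1\ge m$. There are $O(\log X)$ values of $L$. Hence the sum in (2.20) is $O(AX^{-1/4}\log X)$.

*The directions never stopped.* Suppose first that $M\ge X^k$. At the last $L$ we have $L\rho^{1-k}\ge X/2>\sup F$. No cube is then heavy, and $\phi_*=0$.

Suppose instead that $M<X^k$. Then $R^{1/2}\le R^{1-\delta}\le X^{k+2}$, so $R^{\delta/2}\le X^{1/(8m)}$. By (2.19) at the last $L$,
$$\int_O\phi_*^2\lesssim\min\{1,(\rho^kM^{-m})^\mu\}\le(\rho^kM^{-m})^{1/(2m)}.$$
This is also true when $M<1$ and there is no $L$. By (2.2) and (2.4),
$$|\langle u[0],U_{\phi_*}[0]\rangle|^2\lesssim R^{m-k}\epsilon\,\rho^{k/(2m)}M^{-1/2}=A^2X^{m-k-1/2}\rho^{1+k/(2m)}R^{\delta/2}.$$
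With $j=k-m\ge1$ we have
$$X^{m-k-1/2}\rho^{1+k/(2m)}\le X^{1-j+j/(2m)-3/(4m)}\le X^{-1/(4m)}.$$
The last term of (2.20) is therefore $O(AX^{-1/(16m)})$. ∎

**3. Proofs of the theorems.**

**Proof of Theorems 1.1 and 1.2.** Let $\Psi(\epsilon)$ be the expression (1.2) with $n$ replaced by $\epsilon^{-2}$. Both classes are convex. By Lemma 1.4(i), a bound $\Omega\lesssim\Psi$ for small $\epsilon$ shows that $r_n$ is attained, the boundedness of $f(0)$ coming from Lemma 2.3. By Lemma 1.4(ii) with $\epsilon=Bn^{-1/2}$ and $B$ arbitrarily large, a bound $\Omega\gtrsim\Psi$ shows that $r_n$ cannot be improved. If $\Omega(0+)>0$, letting $\epsilon\to0$ in Lemma 1.4(ii) shows that $f(0)$ is not estimable.

*Upper bounds.* Assume $k>m$ for $C_{P\alpha}$, or $k>m/2$ for $C^b_{P\alpha}$. Let $g=f_1-f_2$ with $\Delta(f_1,f_2)\le\epsilon$. Since the densities are uniformly bounded, $\|g\|_1+\|g\|_2\lesssim\epsilon$. For $k>m$, (2.7) gives $\Omega(\epsilon)\lesssim\epsilon^{1/2}$, and hence the rate $n^{-1/4}$.

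For the sharp bounds we sum the pieces of $g$ at $0$. We have $|g_1(0)|\lesssim\epsilon$. Each piece satisfies $|u(0)|\lesssim R^{m/2}\epsilon$, and the sum of $\|u\|_2^2$ over all pieces is $O(\epsilon^2)$. By (2.1), the elliptic pieces contribute at most a constant times
$$\sum_R\min(R^{m/2}\epsilon,R^{-k})\lesssim\epsilon^{2k/(2k+m)}\lesssim\Psi(\epsilon).$$
It remains to sum the wave pieces.

If $k>mp$, where $p=m/2$, then (2.6) bounds their sum by a constant times
$$\sum_R\min\big(R^{m/2}\epsilon,\ \epsilon^{2p/(2p+1)}R^{(mp-k)/(2p+1)}\big)\lesssim\epsilon^{2k/(2k+m)},\tag{3.1}$$
since the two geometric progressions cross at $R=\epsilon^{-2/(2k+m)}$.

If $2k=m^2$, then (2.6) reads $|u(0)|\lesssim\|u\|_2^{m/(m+1)}$. By Hölder's inequality, the frequencies $R\le\epsilon^{-2}$ contribute at most a constant times
$$\epsilon^{m/(m+1)}(\log(1/\epsilon))^{(m+2)/(2m+2)}\asymp\Psi(\epsilon).$$
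The higher frequencies contribute $O(\epsilon)$, by (2.7).

If $2k<m^2$, put $R_0=\epsilon^{-2/(2k-1)}$. By (2.6), the frequencies $R\le R_0$ contribute at most a constant times
$$\epsilon^{m/(m+1)}R_0^{(m^2-2k)/(2m+2)}=R_0^{m/2-k}=\Psi(\epsilon).$$
The frequencies $R>R_0$ contribute $O(R_0^{m/2-k})$ as well. On $C^b_{P\alpha}$ this follows from (2.8). On $C_{P\alpha}$, under (1.1c), it follows from Lemma 2.8.

*Lower bounds.* By dilating a smooth bump, choose a compactly supported density $f_0$ with $|P(\partial)f_0|\le\alpha/4$ and $f_0=a_0>0$ on $|x|\le2$. Let $b_0$ be the radius of a ball about $0$ containing its support. Suppose $e$ is smooth and
$$\|e\|_1\le\tfrac12,\qquad|P(\partial)e|\le\alpha/2,\qquad e\ge-\tfrac12a_0\,1_{\{|x|\le2\}}.\tag{3.2}$$
Then $f_e=(1-\int e)f_0+e$ belongs to $C_{P\alpha}$, and
$$f_e(0)-f_0(0)=e(0)-a_0\textstyle\int e,\qquad\Delta^2(f_e,f_0)\le2\|e\|_1.\tag{3.3}$$
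If $e$ is supported in $|x|\le2$, then also $f_e\in C^b_{P\alpha}$ and $\Delta(f_e,f_0)+|\int e|\lesssim\|e\|_2$. Each function below is multiplied by a small fixed constant to secure (3.2). Since $\epsilon=o(\Psi(\epsilon))$, the term $a_0\int e$ does not affect the rates.

If $2k>m^2$, take the usual bump $e=R^{-k}\chi(Rx)$ with $R=\epsilon^{-2/(2k+m)}$. If $m<2k<m^2$, take $e=e_{RL}$ with $L=1$ and $R=\epsilon^{-2/(2k-1)}$, and use Lemma 2.4. In both cases $e(0)=\Psi(\epsilon)$ and $\|e\|_2\lesssim\epsilon$.

If $2k=m^2$, let $J$ be a large integer, and put
$$V=2^{mJ},\qquad L_i=2^{-i},\qquad R_i=(VL_i)^{1/(m-1)},\qquad e_i=e_{R_iL_i},\qquad1\le i\le J .$$
Then $R_iL_i\ge1$ and $e_i(0)=V^{-m/2}$. The supports of the functions $P(\partial)e_i$ have bounded overlap, so $e=\sum e_i$ satisfies $|P(\partial)e|\lesssim1$. For $i\le j$, (2.13c) with $r=2L_j$ gives $|\int e_ie_j|\lesssim2^{(i-j)/2}V^{-m-1}$. Hence
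$$\|e\|_2\lesssim\epsilon_J:=J^{1/2}V^{-(m+1)/2},\qquad e(0)=JV^{-m/2}=\epsilon_J^{m/(m+1)}J^{(m+2)/(2m+2)}.$$
Since $J\asymp\log(1/\epsilon_J)$ and $\epsilon_{J+1}\asymp\epsilon_J$, we again obtain $\Omega\gtrsim\Psi$.

*The cases where $f(0)$ is not estimable.* If $k\le m/2$, take $L=1$ and let $R\to\infty$. Then $A\ge1$ in (2.12), so $e=e_{RL}/A$ satisfies $|P(\partial)e|\lesssim1$, $e(0)=\sup|e|=1$ and $\|e\|_2\to0$. Thus $\Omega(0+)>0$ for both classes.

If $m/2<k\le m$, apply Lemma 2.5 with $A=1/J$ at $J$ sufficiently large frequencies $R_i\ge J$, chosen so that $L_{i+1}\ge2L_i$. Let $H_1,\dots,H_J$ be the resulting majorants, and put $e=\sum_i(e_{R_iL_i}+H_i)$. Then $e(0)\ge1$, $e\ge-1$ everywhere, and $e\ge0$ for $|x|\ge1$. Moreover $\|e\|_1\lesssim1/J$, and
$$|P(\partial)e(x)|\lesssim1+\sum_{i:\,4L_i\ge|x|}(|x|/L_i)^{1/2}\lesssim1 .$$
Letting $J\to\infty$ in (3.3) gives $\Omega(0+)>0$ for $C_{P\alpha}$. ∎

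**Proof of Theorem 1.3.** A connected analytic graph contained in a finite union of hyperplanes lies in one of them. Hence every $\lambda$ is linear, and (2.6) holds with $p=1$. Since $k>m$, (3.1) applies with this value of $p$. The elliptic pieces are summed as before, so $\Omega(\epsilon)\lesssim\epsilon^{2k/(2k+m)}$. The bump $R^{-k}\chi(Rx)$ gives the reverse inequality, and Lemma 1.4 completes the proof. ∎

**REFERENCES**

[1] Agmon, S. and Hörmander, L. (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* **30** 1–38.

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

[3] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

[4] Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

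[5] Farrell, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

[6] Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inform. Theory* **43** 872–889.

[7] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[8] Mandel, R. (2022). On Gagliardo–Nirenberg inequalities with vanishing symbols. arXiv:2201.13050.

[9] Miyachi, A. (1980). On some estimates for the wave equation in $L^p$ and $H^p$. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **27** 331–354.

[10] Peral, J. C. (1980). $L^p$ estimates for the wave equation. *J. Funct. Anal.* **36** 114–145.

[11] Seeger, A., Sogge, C. D. and Stein, E. M. (1991). Regularity properties of Fourier integral operators. *Ann. of Math.* **134** 231–251.

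[12] Sogge, C. D. (1993). *Fourier Integrals in Classical Analysis.* Cambridge Univ. Press.

[13] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.
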